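# Private Sampling under Functional LDP: Beyond a Single (ε, δ) Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling under functional local differential privacy (LDP), where the privacy requirement is a trade-off function $g$, or equivalently a curve of $(\varepsilon,\delta)$ guarantees. Ghoukasian, Lee and Asoodeh (NeurIPS'25) found the minimax risk $\mathcal R_g$ for classes defined by two-sided density bounds. They showed that it equals the risk $\mathcal S_g$ under the hardest single guarantee on the curve. We determine how far this principle extends. In total variation, every class of distributions satisfies $\mathcal S_g\le \mathcal R_g\le C\mathcal S_g^{2/5}$ with a universal constant $C$, and the exponent $2/5$ is optimal. In our example, any two of the required guarantees can be met with error $O(n^{-5})$, while all of them together force error $\Omega(n^{-2})$. For classes inside a likelihood-ratio neighborhood of a public distribution, the optimal exponent is $3/5$, with a logarithmic factor in the upper bound. We also give polynomial gaps for KL, Hellinger and $\chi^2$ loss, and for Gaussian LDP at every fixed privacy level.

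## 1 Introduction

Local differential privacy (LDP) [7, 10] lets a client release information without trusting the party that collects it. In *locally private sampling* [9], the client's data is a distribution $P$, and the release is one sample whose law should be close to $P$. Park et al. [12] found the minimax risk of this task under pure LDP, for classes given by upper and lower bounds on the density.

Ghoukasian, Lee and Asoodeh [8] carried this result to functional LDP and deduced the local minimax risk around a public distribution $P_0$. A functional guarantee is equivalent to infinitely many $(\varepsilon,\delta)$ guarantees [6]. Their converse keeps only the hardest one, and their sampler meets the others at no further cost. Their global and local theorems for functional LDP both rest on this *single-point principle*.

The principle can be stated for any class. If it held in general, even up to constants, it would reduce functional LDP sampling to approximate LDP sampling. Its proof, however, uses the fact that the optimal samplers for different guarantees all lie on one line segment. For a mixture model or another structured class, these samplers may be unrelated, and it is not evident that the two risks obey any dimension-free relation. We show that they do, and we find its exact exponent.

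**Contributions.** We prove the following.

- We construct classes with $\mathcal R_g\gtrsim\mathcal S_g^{2/5}$ and $\mathcal S_g\to0$. We prove a matching upper bound for every class, sample space and trade-off function (Section 3).
- Inside a neighborhood $N_\gamma(P_0)$, the optimal exponent is $3/5$ for every $\gamma>1$ and every atomless $P_0$. The same example separates the two risks for other common divergences (Section 4).
- The gap is polynomial under Gaussian LDP with any fixed parameter (Section 5).

**Related work.** The closest work is [8]. Lee et al. [11] later gave optimal clipping samplers under approximate LDP, again for density-bounded classes, and multiple samples are studied in [1, 11]. Zamanlooy et al. [15] treat linear samplers that preserve a public prior. Takakura et al. [13] show that the outputs of any pure LDP sampler lie in a density band, and they optimize the band for Wasserstein loss. To our knowledge, neither a polynomial separation of $\mathcal R_g$ from $\mathcal S_g$ nor a general upper bound was known.

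Several of our tools have precedents. Privacy profiles and their equivalence with trade-off functions come from [2, 6], and clipping to a band comes from [9, 12]. Comparing all outputs with one fixed reference, as we do for Theorem 4.2, is the idea behind conversions from approximate to pure LDP [3, 4]. Lemma B.4 is an auxiliary conversion of this kind, for which we claim no priority. Lemma B.6 uses the optimality condition for log-optimal portfolios [5, Chapter 16].

**Notation.** We write $\mathcal P(\mathcal X)$ for the probability measures on a measurable space $\mathcal X$. We set $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $\mathrm{clip}(x;a,b)=\max\{a,\min\{x,b\}\}$. Privacy levels are written as $\lambda=e^\varepsilon\ge1$. The symbols $C$ and $\lesssim$ involve universal constants unless a dependence is indicated.

## 2 Preliminaries

A client holds a distribution from a known nonempty class $\tilde{\mathcal P}\subseteq\mathcal P(\mathcal X)$. A *sampler* is any map $\mathbf Q:\tilde{\mathcal P}\to\mathcal P(\mathcal X)$. We identify it with its family of outputs.

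**Definition 2.1 (Approximate LDP).** For finite measures $\mu,\mu'$ and a family $r=(r_\theta)$ of finite measures, let
$$E_\lambda(\mu\|\mu')=\sup_W\{\mu(W)-\lambda\mu'(W)\},\qquad \Delta_r(\lambda)=\sup_{\theta,\theta'}E_\lambda(r_\theta\|r_{\theta'}).$$
We call $\Delta_r$ the *profile* of $r$. A sampler *meets the guarantee* $(\lambda,\delta)$, or is $(\log\lambda,\delta)$-LDP, if $\Delta_{\mathbf Q}(\lambda)\le\delta$.

**Definition 2.2 (Functional LDP [6]).** A trade-off function is a convex, continuous, nonincreasing $g:[0,1]\to[0,1]$ with $g(u)\le1-u$. A sampler is *$g$-FLDP* if every test between two of its outputs with type I error $u$ has type II error at least $g(u)$.

We take $g$ to be symmetric, which loses no generality [6]. The function
$$\delta_g(\lambda)=\max_{u\in[0,1]}\{1-g(u)-\lambda u\}$$
is convex, nonincreasing and 1-Lipschitz, with values in $[0,1]$. By [6, Proposition 6],
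$$\mathbf Q\text{ is }g\text{-FLDP}\iff\Delta_{\mathbf Q}(\lambda)\le\delta_g(\lambda)\ \text{ for all }\lambda\ge1.\tag{1}$$
Each guarantee $(\lambda,\delta)$ is itself $g$-FLDP for a piecewise linear $g$. A finite list of guarantees corresponds to the maximum of these functions, which we call the trade-off function *generated* by the list.

**Definition 2.3 (Minimax and single-point risk).** Let
$$\mathcal R_g=\inf_{\mathbf Q\ g\text{-FLDP}}\ \sup_{P\in\tilde{\mathcal P}}D_{\rm TV}(P,\mathbf Q(P)),\qquad
\mathcal S_g=\sup_{\lambda\ge1}\ \inf_{\mathbf Q:\ \Delta_{\mathbf Q}(\lambda)\le\delta_g(\lambda)}\ \sup_{P\in\tilde{\mathcal P}}D_{\rm TV}(P,\mathbf Q(P)).$$

By (1), $\mathcal S_g\le\mathcal R_g$. The quantity $\mathcal S_g$ is the best lower bound that any argument using one $(\varepsilon,\delta)$ guarantee can give.

The single-point principle is the identity $\mathcal R_g=\mathcal S_g$. It is established in [8, proof of Theorem 3.6], for every $f$-divergence, when $\tilde{\mathcal P}=\{P:c_1\mu\le P\le c_2\mu\}$ and $\mathcal X$ splits into $(c_2-c_1)/(1-c_1)$ sets of equal $\mu$-probability.

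## 3 Global minimax risk under functional LDP

We first show that the principle can fail by a power.

**Theorem 3.1.** *For every integer $n\ge3$ there are a finite class on a finite space and a list of $n^2+1$ guarantees with the following properties. Any two of the guarantees can be met with total variation error at most $n^{-5}/15$. The generated trade-off function satisfies*
$$\mathcal S_g\le\frac{n^{-5}}{15},\qquad \mathcal R_g\ge\frac{n^{-2}}{240}.$$

Two effects multiply in this example. Each of $n^2$ guarantees forces certain outputs to put mass of order $n^{-5}$ on a new set. These sets are disjoint, so the total added mass has order $n^{-3}$. This mass violates one last guarantee, and removing the violation costs $n$ times its size.

Neither risk changes when a finite class is replaced by its convex hull: fix a mixture representation of each input and mix the outputs accordingly. The example can therefore be read as a mixture model with known components.

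The next theorem shows that no class is worse.

**Theorem 3.2.** *For every measurable space, every class $\tilde{\mathcal P}$ and every trade-off function $g$,*
$$\mathcal S_g\le\mathcal R_g\le C\,\mathcal S_g^{2/5}.$$

The proof merges about $\mathcal S_g^{-2/5}$ samplers, each designed for one guarantee. Before merging, we cap the mass that each sampler adds by a small multiple of a mixture of inputs. The cap limits the damage that one sampler does to the guarantees of the others.

Any local randomizer defines a class, namely its set of output laws. Theorems 3.1 and 3.2 thus give the sharp stability of the equivalence (1). Suppose a randomizer is within total variation $d$ of satisfying each guarantee on the curve separately. Then it is within $O(d^{2/5})$ of satisfying $g$-FLDP, and this order cannot be improved.

## 4 Local minimax risk under functional LDP

For a public distribution $P_0$, let
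$$N_\gamma(P_0)=\{P\in\mathcal P(\mathcal X):\gamma^{-1}P_0\le P\le\gamma P_0\}.$$
The local risk of [8] measures the error only on this neighborhood, and it is computed there when the universe contains all of $N_\gamma(P_0)$. For a general universe, the local risk is the minimax risk of the intersection with $N_\gamma(P_0)$, since other inputs can be sent to any output already in use. We therefore consider arbitrary classes $\tilde{\mathcal P}\subseteq N_\gamma(P_0)$.

**Theorem 4.1.** *Let $\gamma>1$ and let $P_0$ be atomless. There are $c_\gamma,C_\gamma>0$ such that, for all large $n$, some finite class $\tilde{\mathcal P}\subseteq N_\gamma(P_0)$ and some $g$ satisfy*
$$\mathcal S_g\le C_\gamma n^{-10},\qquad\mathcal R_g\ge c_\gamma n^{-6}.$$
*The function $g$ is generated by $n+1$ guarantees, all with $\frac23\log\gamma\le\varepsilon\le\frac43\log\gamma$.*

A polynomial gap therefore requires neither large likelihood ratios nor large $\varepsilon$. Public data does reduce the worst gap, and the example attains the reduced exponent.

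**Theorem 4.2.** *For every $P_0$, every class $\tilde{\mathcal P}\subseteq N_\gamma(P_0)$ and every $g$,*
$$\mathcal R_g\le C\,(\gamma^2\mathcal S_g)^{3/5}\log^{2/5}(e/\mathcal S_g),$$
*where the right side is read as zero if $\mathcal S_g=0$.*

The identity in [8] holds for every $f$-divergence. Its failure is likewise not confined to total variation.

**Corollary 4.3.** *Replace total variation in Definition 2.3 by squared Hellinger distance, KL divergence or $\chi^2$-divergence. The example of Theorem 4.1 then has $\mathcal S_g=O_\gamma(n^{-10})$ and $\mathcal R_g=\Omega_\gamma(n^{-9})$.*

## 5 Minimax risk under Gaussian LDP

The trade-off functions above depend on $n$. We now fix $G_\nu(u)=\Phi(\Phi^{-1}(1-u)-\nu)$, where $\Phi$ is the standard normal distribution function.

**Theorem 5.1.** *For every $\nu>0$ and $\alpha>3/4$ there are finite classes with $\mathcal S_{G_\nu}>0$ arbitrarily small and $\mathcal R_{G_\nu}\ge\mathcal S_{G_\nu}^{\alpha}$.*

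The likelihood ratios in these classes grow without bound. Since $\delta_{G_\nu}$ is positive everywhere, the following bound shows that this is necessary.

**Proposition 5.2.** *If $\tilde{\mathcal P}\subseteq N_\gamma(P_0)$ and $\delta_g(\gamma^2)>0$, then $\mathcal R_g\le C\gamma^2\mathcal S_g/\sqrt{\delta_g(\gamma^2)}$.*

## 6 Limitations and future direction

Our global bounds match up to a constant, while the local bounds differ by a logarithmic factor. For a fixed Gaussian trade-off function we only place the optimal exponent in $[2/5,3/4]$. We do not determine the exponents for other divergences.

The examples use very large sample spaces, and the upper bounds do not address running time. It would be useful to know which natural classes, beyond density bands, satisfy the single-point principle up to a constant.

## References

1. S. Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407, 2026.
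2. B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.
3. M. Bun, J. Nelson and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
4. A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
5. T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
6. J. Dong, A. Roth and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
7. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
8. H. Ghoukasian, B. Lee and S. Asoodeh. Locally optimal private sampling: beyond the global minimax. *NeurIPS*, 2025. arXiv:2510.09485.
9. H. Husain, B. Balle, Z. Cranko and R. Nock. Local differential privacy for sampling. *AISTATS*, 2020.
10. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
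11. B. Lee, H. Ghoukasian and S. Asoodeh. Locally private multi-sampling. arXiv:2612.22436, 2026.
12. H.-Y. Park, S. Asoodeh and S.-H. Lee. Exactly minimax-optimal locally differentially private sampling. *NeurIPS*, 2024.
13. S. Takakura, S. P. Liew and S. Hasegawa. Differentially private sampling from distributions via Wasserstein projection. arXiv:2605.10015, 2026.
14. K. Yosida and E. Hewitt. Finitely additive measures. *Trans. Amer. Math. Soc.*, 1952.
15. B. Zamanlooy, M. Diaz and S. Asoodeh. Locally private sampling with public data. arXiv:2411.08791, 2024.

---

**Roadmap of Appendix:** Appendix A states the classical results that we use. Appendix B develops the common tools, and Appendix C proves the results of Sections 3–5.

## A Supplementary theorems

**Minimax theorem.** For finitely many continuous convex functions $\phi_\theta$ on a compact convex subset of $\mathbb R^k$,
$$\min_m\max_\theta\phi_\theta(m)=\max_\pi\min_m\mathbb E_{\theta\sim\pi}\phi_\theta(m).$$

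**Helly's theorem.** If finitely many convex sets in the plane have empty intersection, then some subfamily of at most three of them does.

**Yosida–Hewitt decomposition [14].** There is a linear projection $\mu\mapsto\mu^c$ from the bounded finitely additive signed measures on a $\sigma$-algebra onto the countably additive ones, with $0\le\mu^c\le\mu$ whenever $\mu\ge0$.

## B Preliminary results

**Lemma B.1 (Two guarantees suffice).** *Let $g$ be generated by finitely many guarantees. For each $\lambda\ge1$, the guarantee $(\lambda,\delta_g(\lambda))$ is implied by at most two of them.*

*Proof.* Let $g=\max_jg_j$ and $\Omega_j=\{(u,v)\in[0,1]^2:v\le1-g_j(u)\}$. These convex sets contain the origin. Their intersection misses the half-plane $\{v-\lambda u>\delta_g(\lambda)\}$. By Helly's theorem, some $\Omega_i\cap\Omega_j$ misses it too. If a sampler meets guarantees $i$ and $j$, then $(Q'(W),Q(W))\in\Omega_i\cap\Omega_j$ for all outputs $Q,Q'$ and all sets $W$. ∎

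**Lemma B.2 (Finite reduction).** *Suppose that for every finite subclass and every finite measurable partition of $\mathcal X$, the induced family of probability vectors is within total variation $b$ of a $g$-FLDP family. Then $\mathcal R_g\le b$.*

*Proof.* Direct the pairs (subclass, partition) by inclusion and refinement. By Tychonoff's theorem, a subnet of the private families converges for every input $P$ and every measurable set $W$. The limits $Q_P$ are finitely additive probabilities, and
$$Q_P(W)-\lambda Q_{P'}(W)\le\delta_g(\lambda),\qquad P(W)-Q_P(W)\le b.$$
Fix $P_*\in\mathcal P(\mathcal X)$ and put $\mathcal T\mu=\mu^c+(\mu-\mu^c)(\mathcal X)P_*$. This map is linear and positive, preserves total mass, and fixes countably additive measures. Hence
$$\sup_W\mathcal T\mu(W)\le\mathcal T\mu^+(\mathcal X)=\sup_W\mu(W).$$
Applying this to $Q_P-\lambda Q_{P'}$ and $P-Q_P$ shows that $\mathbf Q(P)=\mathcal TQ_P$ is the required sampler. ∎

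For the rest of this appendix, families are finite and consist of nonnegative vectors on a finite set. Maxima, minima and clipping act coordinatewise. We write $\|r-r'\|=\max_\theta\|r_\theta-r'_\theta\|_1$ and $\delta=\delta_g$. The letter $p$ denotes a family of probability vectors.

The profile $\Delta_r(\lambda)$ is subadditive and positively homogeneous in $r$, and it is convex and nonincreasing in $\lambda$. It also satisfies
$$\Delta_r(\lambda)\le\Delta_{r'}(\lambda)+(1+\lambda)\|r-r'\|.\tag{2}$$

**Lemma B.3 (Normalization).** *If $\|r-p\|\le\rho$, there is a family $q$ of probability vectors with $\Delta_q\le\Delta_r$ and $\|q-p\|\le14\rho$.*

*Proof.* Let $m_\theta=\|r_\theta\|_1$ and $w=\max m-\min m\le2\rho$. If $w=0$, set $r'=r$. Otherwise choose $a,b$ with $\|(r_a-r_b)_+\|_1=\Delta_r(1)=:D\ge w$, and set
$$h_\theta=r_b+\frac{\max m-m_\theta}{w}(r_a-r_b)_+,\qquad r'=\frac{Dr+wh}{D+w}.$$
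Since $r_b\le h_\theta\le\max\{r_a,r_b\}$, we have $\Delta_h(\lambda)\le E_\lambda(r_a\|r_b)$. Thus $\Delta_{r'}\le\Delta_r$. Also $\|h-r\|\le3D$, so $\|r'-p\|\le\rho+3w\le7\rho$.

All members of $r'$ have the same mass $M$, and $|M-1|\le7\rho$. If $M\ge1$, divide by $M$. If $M<1$, add a common nonnegative vector of mass $1-M$. Either operation moves each member by $|M-1|$ and does not increase the profile. ∎

**Lemma B.4 (Clipping).** *(i) Clipping all members of a family between the same two vectors does not increase its profile.*

*(ii) If all members of $r$ have mass at most $2$, then for every $\lambda\ge1$ there is a vector $m\ge0$ with $\|\mathrm{clip}(r;m,\lambda m)-r\|\le3\sqrt{\Delta_r(\lambda)}$.*

*Proof.* If $\mathrm{clip}(y)>\mathrm{clip}(y')$, then $\mathrm{clip}(y)\le y$ and $\mathrm{clip}(y')\ge y'$. This proves (i).

For (ii), the cost $\|(r_\theta-\lambda m)_+\|_1+\|(m-r_\theta)_+\|_1$ is convex in $m\in[0,2]^{\mathcal X}$. By the minimax theorem, it suffices to bound its mean under each prior $\pi$.

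Fix $x$, and let $Z,Z'$ be independent copies of $r_\theta(x)$ with $\theta\sim\pi$. Put $U=\mathbb E(Z-\lambda m(x))_+$ and $V=\mathbb E(m(x)-Z)_+$. We have $U\ge V$ at $m(x)=0$ and $U\le V$ at $m(x)=\mathbb EZ$. Choose $m(x)\le\mathbb EZ$ with $U=V$. Then
$$U^2=UV\le U\,m(x)\Pr(Z'<m(x))\le\mathbb EZ\cdot\mathbb E(Z-\lambda Z')_+ .$$
Summing over $x$ and using Cauchy–Schwarz bounds the mean cost by $2\sqrt{2\Delta_r(\lambda)}$. ∎

**Proposition B.5 (Correcting a profile).** *Suppose that $\|r-p\|\le\rho$ and $\Delta_r(\lambda)\le\delta(\lambda)+\psi(\delta(\lambda))$ for all $\lambda\ge1$, where $\psi\ge0$ is nondecreasing. For every $\tau\in(0,1]$ there is a $g$-FLDP family $q$ with*
$$\|q-p\|\lesssim\rho+\sqrt\tau+\int_\tau^4\psi(y)\,y^{-3/2}\,dy.$$

*Proof.* We may assume $\rho\le1$, since otherwise a constant family works. Choose $N\ge0$ with $\tau\le4^{-N}<4\tau$, and write $\psi_k=\psi(4^{-k})$.

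For $0\le k\le N$, let $\lambda_k=\min\{\lambda:\delta(\lambda)\le4^{-k}\}$, omitting $k$ if this set is empty. Let $r^k$ be the clipped family given by Lemma B.4 at $\lambda_k$. Its profile is at most $\Delta_r$ and vanishes on $[\lambda_k,\infty)$. Moreover, $\|r^k-r\|\le3\sqrt{4^{-k}+\psi_k}$.

Toss independent coins with success probabilities
$$w_k=\frac{\psi_k}{4^{-k-1}+\psi_k}\quad(k<N),\qquad w_N=1.$$
Select $r^k$ for the smallest successful $k$, or $r$ if there is none. Let $r'$ be the expected selected family.

Given $\lambda$, let $k\le N$ be the largest index with $\delta(\lambda)\le4^{-k}$. With probability at least $w_k$, the selected profile vanishes at $\lambda$. Therefore
$$\Delta_{r'}(\lambda)\le(1-w_k)(\delta(\lambda)+\psi_k)\le\delta(\lambda),$$
where for $k<N$ we used $\delta(\lambda)>4^{-k-1}$. The cost is
$$\|r'-r\|\le\sum_k3w_k\sqrt{4^{-k}+\psi_k}\le3\cdot2^{-N}+12\sum_{k=0}^N2^k\psi_k .$$
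Since $2^k\psi_k\le\int_{4^{-k}}^{4^{1-k}}\psi(y)y^{-3/2}dy$, Lemma B.3 completes the proof. ∎

**Lemma B.6 (Capping the added mass).** *Let $q$ be a family of probability vectors with $\Delta_q(\lambda)\le\delta(\lambda)$ and $D_{\rm TV}(p_\theta,q_\theta)\le d$ for all $\theta$. Let $c\in(0,1]$. For each $\theta$ there is a convex combination $\bar p_\theta$ of the members of $p$ such that $t_\theta=\max\{p_\theta,\min\{q_\theta,c\bar p_\theta\}\}$ satisfies*
$$E_\lambda(p_{\theta'}\|t_\theta)\le\delta(\lambda)+2d/c\qquad\text{for all }\theta'.$$

*Proof.* Discard the coordinates where all members of $p$ vanish, as they contribute nothing. Put $a=(q_\theta-p_\theta)_+$, so that $\|a\|_1\le d$.

Let $\bar p_\theta$ maximize $\sum_{a(x)>0}a(x)\log\bar p(x)$ over the convex hull of $p$. It is positive on the support of $a$. Differentiating toward $p_{\theta'}$ gives
$$\sum_{a(x)>0}a(x)\frac{p_{\theta'}(x)}{\bar p_\theta(x)}\le d.\tag{3}$$

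Let $u=\max\{p_\theta,q_\theta\}\ge t_\theta$. Then $E_\lambda(p_{\theta'}\|u)\le\delta(\lambda)+d$. The difference $(p_{\theta'}-\lambda t_\theta)_+-(p_{\theta'}-\lambda u)_+$ vanishes unless $t_\theta<u$ and $p_{\theta'}>\lambda t_\theta$. At such a coordinate, $a>0$ and $t_\theta\ge c\bar p_\theta$, so the difference is at most
$$\lambda a\le\frac{a\,p_{\theta'}}{c\,\bar p_\theta}.$$
By (3), these differences sum to at most $d/c$. ∎

## C Proofs of the main results

In the converse arguments, $\tilde F$ denotes the output of a sampler on input $F$. We repeatedly use the following identity for disjoint sets $W_1,\dots,W_k$:
$$\frac1k\sum_i(\tilde F-F)(W_i)=\frac1k(\tilde F-F)\Big(\bigcup_iW_i\Big).\tag{4}$$

In the upper bounds we fix $d>\mathcal S_g$, and let $d\downarrow\mathcal S_g$ at the end. For each $\lambda$ there is a family $q^\lambda$ that meets $(\lambda,\delta(\lambda))$ with total variation error at most $d$. This property and all likelihood-ratio bounds pass to finite subclasses and partitions. By Lemma B.2, we may therefore work with a finite input family $p$ on a finite set.

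### C.1 Proof of Theorem 3.1

We multiply all measures and all values of $\delta$ by $30$.

**Step 1: Construction.** Let $K=n^2$, $\eta=n^{-2}$ and $\kappa=n^{-4}$. The guarantees are
$$(\lambda_j,\delta_j)=(n^{4j},\ 3-2j\eta)\quad(j\in[K]),\qquad(\lambda_*,\delta_*)=(n^{4(K+1)},\ \eta+2n^{-5}).$$
Note that $1\le\delta_j<3$. Put $A=n\lambda_*$. The space consists of a point $o$ and three disjoint parts.

- $X_1=\{(a,j,x):a\in[A],\ j\in[K],\ x\in[\lambda_j/n^3]\}$.
- $X_2=\{0,1\}^A\times[\lambda_K]$ carries the uniform measure of total mass $8$. For each $j$, split $[\lambda_K]$ into $\lambda_j$ equal blocks. Let $V_{a,j,y}$ be the product of $\{\omega:\omega_a=1\}$ with the $y$-th block. Its measure is $4/\lambda_j$.
- $X_3=[A]\times[n]$ gives each point measure $2\eta/\lambda_*$. Its total mass is $2$.

An input has no mass on $X_1$ and density $1$ on $X_2\cup X_3$, with the following exceptions.

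- $\mathsf S_{a,j,x,y}$ has mass $\eta$ at $(a,j,x)$. On $V_{a,j,y}$ it has density $(\kappa+\delta_j/4)\lambda_j\in[1,\lambda_j]$, and hence mass $\delta_j+4\kappa$.
- $\mathsf H_a$ has density $\kappa$ on $\{\omega_a=1\}\subset X_2$ and density $\lambda_*$ on row $a$ of $X_3$.
- $\mathsf O_b$, for $b\in[n]$, has density $1/2$ on column $b$ of $X_3$.

Each input has mass at most $14$ so far. Put the remaining mass, up to $30$, at $o$.

**Step 2: Meeting two guarantees.** Let $J\subseteq[K]$ with $|J|\le2$. In each $\mathsf H_a$, move mass $\eta/\lambda_j$ from $o$ to every point $(a,j,x)$ with $j\in J$. This moves at most $2n^{-5}$ in total. Leave the other inputs unchanged. We claim that the resulting family meets guarantee $*$ and every guarantee $i\in J$.

Consider $E_\lambda(F\|F')$ at one of these levels. The point $o$ contributes nothing, since its mass lies in $[15,30]$. All densities on $X_2\cup X_3$ are at least $\kappa\ge1/\lambda$, so points where $F$ has density at most $1$ also contribute nothing. This settles $F=\mathsf O_b$.

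If $F=\mathsf H_a$, then $X_1$ contributes at most $2n^{-5}$. At $\lambda_*$, row $a$ contributes $\eta$ when $F'$ is some $\mathsf O_b$, and zero otherwise. At $\lambda_i$, it contributes at most its mass $2/n$, and $2/n+2n^{-5}\le1\le\delta_i$.

If $F=\mathsf S_{a,j,x,y}$, then its point in $X_1$ contributes at most $\eta$. There are four cases.

- At levels above $\lambda_j$, including $\lambda_*$, the set $V_{a,j,y}$ contributes nothing because $\lambda\kappa\ge\lambda_j$.
- At $\lambda_i$ with $i<j$, the total is at most $\eta+\delta_j+4\kappa\le\delta_i$.
- At $\lambda_j$ with $j\in J$ and $F'=\mathsf H_a$, the point contributes nothing and $V_{a,j,y}$ contributes $\delta_j$.
- At $\lambda_j$, any other $F'$ has density at least $1$ on at least half of $V_{a,j,y}$. The total is at most $\eta+\delta_j/2\le\delta_j$.

This proves the claim. Lemma B.1 gives $\mathcal S_g\le2n^{-5}/30$.

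**Step 3: Lower bound.** Suppose that a sampler meets all the guarantees and that $|\tilde F(W)-F(W)|\le\rho$ for all $F$ and $W$. Let $z_{a,j}=\tilde{\mathsf H}_a(\{(a,j,\cdot)\})$.

Apply guarantee $j$ to the pair $(\mathsf S_{a,j,x,y},\mathsf H_a)$ and the set $\{(a,j,x)\}\cup V_{a,j,y}$. Averaging over $x$ and $y$ and using (4) gives
$$\eta+\delta_j+4\kappa-\rho\le(n^3z_{a,j}+4\kappa+\rho)+\delta_j .$$
Hence $\sum_jz_{a,j}\ge(\eta-2\rho)/n$ for every $a$.

Next apply guarantee $*$ to $(\mathsf H_a,\mathsf O_b)$ and the union of $\{(a,\cdot,\cdot)\}\subset X_1$ with the point $(a,b)\in X_3$. For fixed $b$, these $A$ sets are disjoint. For fixed $a$, the $n$ points $(a,b)$ are distinct. Averaging over $a$ and $b$ gives
$$\frac{\eta-2\rho}{n}+2\eta-\frac\rho n\le\Big(\eta+\frac{\lambda_*\rho}{A}\Big)+\eta+2n^{-5}.$$
Thus $4\rho\ge n^{-2}-2n^{-4}\ge n^{-2}/2$. Dividing by $30$ gives $\mathcal R_g\ge n^{-2}/240$. ∎

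### C.2 Proof of Theorem 3.2

**Step 1: Merging the samplers.** We may assume $d<1$. Put $K=\lceil d^{-2/5}\rceil$, $y_j=dj^{5/2}$ and $c_j=j^{-3/2}$, so that $y_K\ge1$. For $j\in[K]$, let $\lambda_j=\min\{\lambda:\delta(\lambda)\le y_j\}$, omitting $j$ if this set is empty.

Write $q^j=q^{\lambda_j}$. Lemma B.6, applied to $(q^j,\lambda_j,c_j)$, gives mixtures $\bar p^j_\theta$. Define
$$r_\theta=\max\Big\{p_\theta,\ \max_j\min\{q^j_\theta,c_j\bar p_\theta^j\}\Big\}.$$
Then $\|r-p\|\le Kd\le2d^{3/5}$.

**Step 2: Bounding the profile.** Fix $\lambda$ and put $y=\delta(\lambda)$. Let $j\ge1$ be the smallest index with $y\le y_j$. Then $\lambda\ge\lambda_j$, so Lemma B.6 gives
$$B:=\max_{\theta,\theta'}E_\lambda(p_{\theta'}\|r_\theta)\le y_j+2dj^{3/2}\le\min\{y+5dj^{3/2},\ 3dj^{5/2}\}.$$
Here we used $y_j-y\le y_j-y_{j-1}\le\frac52dj^{3/2}$.

At each coordinate, $r_{\theta'}$ equals $p_{\theta'}$ or one of the inner minima. Therefore
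$$(r_{\theta'}-\lambda r_\theta)_+\le(p_{\theta'}-\lambda r_\theta)_++\sum_i\min\big\{(q^i_{\theta'}-p_{\theta'})_+,\ (c_i\bar p^i_{\theta'}-\lambda r_\theta)_+\big\}.$$
The first vector in the $i$-th minimum has mass at most $d$. The second has mass at most $c_iB$, because $c_i\le1$ and $\bar p^i_{\theta'}$ is a mixture of inputs. Since $\sum_{i\ge1}\min\{1,zi^{-3/2}\}\le3z^{2/3}$ for $z\ge0$, we obtain
$$\Delta_r(\lambda)\le y+5dj^{3/2}+d\min\{K,\ 7j^{5/3}\}.$$
Moreover, $j\le2((y+d)/d)^{2/5}$. Hence $\Delta_r(\lambda)\le y+\psi(y)$ with
$$\psi(y)=C\Big(d^{2/5}(y+d)^{3/5}+\min\{d^{3/5},\ d^{1/3}(y+d)^{2/3}\}\Big).$$

**Step 3: Correction.** Apply Proposition B.5 with $\tau=d$. Splitting the minimum at $y=d^{2/5}$ gives
$$\int_d^4\frac{\psi(y)}{y^{3/2}}dy\lesssim d^{2/5}\int_0^4y^{-9/10}dy+d^{1/3}\int_0^{d^{2/5}}y^{-5/6}dy+d^{3/5}\int_{d^{2/5}}^\infty y^{-3/2}dy\lesssim d^{2/5}.$$
The other two terms in the proposition are $O(d^{3/5})$ and $d^{1/2}$. ∎

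### C.3 Proofs of Theorem 4.1 and Corollary 4.3

Constants in this subsection may depend on $\gamma$. Let $t=\gamma^{1/3}$. We multiply all measures, including $P_0$, and all values of $\delta$ by $4t^6+8$.

**Step 1: Construction.** Put
$$\kappa=\frac{t^4-t^3}{2},\qquad s=t^{-3}\min\Big\{\kappa^2,\frac{t^2-t}{8}\Big\}\,n^{-10}.$$
The guarantees are
$$\lambda_0=t^2,\quad\delta_0=(t^2-t)n^{-6}+2t^3s;\qquad\lambda_j=t^3+\frac{j\kappa}{n},\quad\delta_j=(t^4-\lambda_j)^2n^{-8}\quad(j\in[n]).$$
Note that $t^4-\lambda_j\ge\kappa$. Define $v_j=2t^2/(t^4+\lambda_j)\in[t^{-2},t^{-1}]$ and $\beta_j=(t^8-\lambda_j^2)/t^2\le t^6$. These satisfy
$$\beta_j(t^2-\lambda v_j)=(t^4-\lambda)^2-(\lambda-\lambda_j)^2.\tag{5}$$

We use three disjoint parts.

- $X_1=[n^4]\times[n^3]\times[n]$ gives each point measure $s$.
- $X_2=[n^3]^2\times\{0,1\}^{n^4}$ carries the uniform measure of total mass $2$.
- $X_3=[n^4]^2\times\{0,1\}^{n^3}\times[0,t^6]$ carries the uniform measure of total mass $2t^6$.

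Only finitely many subsets will be used, so they can be realized inside the atomless measure $P_0$. For large $n$, the remainder $X_0$ has at least half of the total mass.

The inputs are indexed by $a,k\in[n^4]$, $b,i\in[n^3]$ and $j\in[n]$. They have density $1$ on $X_1\cup X_2\cup X_3$, except on the following *marked sets*.

| Input | Density in $X_1$ | Density in $X_2$ | Density in $X_3$ |
|---|---|---|---|
| $\mathsf H_{a,i}$ | $t^3$ on $(a,\cdot,\cdot)$ | $t^2$ on $(i,\cdot,\omega)$ with $\omega_a=1$ | none |
| $\mathsf M_{a,b}$ | $t$ on $(a,\cdot,\cdot)$ | $t^{-1}$ on $(\cdot,b,\omega)$ with $\omega_a=1$ | $t^2$ on $(a,\cdot,\omega,\cdot)$ with $\omega_b=1$ |
| $\mathsf L_{b,j,k}$ | $t^{-3}$ on $(\cdot,b,j)$ | none | $v_j$ on $(\cdot,k,\omega,z)$ with $\omega_b=1$, $z\le\beta_j$ |

Marked sets have measure $O(n^{-3})$. Each input is normalized by a constant density $1+O(n^{-3})$ on $X_0$. All inputs therefore lie in $N_\gamma(P_0)$.

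For $\lambda\ge t^2$, the part $X_0$ never contributes to $E_\lambda$. The parts $X_2$ and $X_3$ contribute only as follows.

- For $(\mathsf H_{a,i},\mathsf M_{a',b})$, the overlap of the marked sets in $X_2$ contributes $n^{-6}(t^2-\lambda/t)_+$ if $a=a'$, and half of this otherwise.
- For $(\mathsf M_{a,b},\mathsf L_{b',j,k})$, the overlap in $X_3$ contributes $n^{-8}\beta_j(t^2-\lambda v_j)_+$ if $b=b'$, and half of this otherwise.

**Step 2: Meeting two guarantees.** Let $J\subseteq[n]$ with $|J|\le2$. Lower the density of $\mathsf M_{a,b}$ to $1$ at the points $(a,b,j)$ with $j\in J$, and spread the removed mass uniformly over $X_0$. The error is $O(s)$.

Consider a guarantee $\ell\in J$. Since $\lambda_\ell>t^3$, the part $X_2$ contributes nothing. The part $X_1$ contributes only when the first input is some $\mathsf H$ or $\mathsf M$ and the second is some $\mathsf L$. It then contributes at one point, and at most $t^3s\le\kappa^2n^{-10}$.

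For $(\mathsf M_{a,b},\mathsf L_{b,\ell,k})$, that point has been lowered, so the total is $\delta_\ell$. For every other pair, (5) bounds the contribution of $X_3$ by
$$\max\{\delta_\ell/2,\ \delta_\ell-\kappa^2n^{-10}\}=\delta_\ell-\kappa^2n^{-10}.$$
Thus guarantee $\ell$ holds.

Now consider guarantee $0$. For $(\mathsf H_{a,i},\mathsf M_{a,b})$, only the lowered points contribute in $X_1$, so the total is at most $\delta_0$. For every other pair, at most $2n^4$ points contribute in $X_1$. For large $n$, the total is at most
$$2n^4t^3s+\tfrac12(t^2-t)n^{-6}+O(n^{-8})\le\delta_0 .$$
Lemma B.1 gives $\mathcal S_g=O(n^{-10})$.

**Step 3: Lower bound.** Take a sampler that meets all the guarantees. Let $\rho$ be the supremum of $|\tilde F(W)-F(W)|$ over inputs $F$ and subsets $W$ of the union of the marked sets of $F$. Let $z_j$ be the average over $a,b$ of $(\mathsf M_{a,b}-\tilde{\mathsf M}_{a,b})(\{(a,b,j)\})$.

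For the pair $(\mathsf M_{a,b},\mathsf L_{b,j,k})$, let $V$ be the overlap in $X_3$ and put $W=V\cup\{(a,b,j)\}$. Then
$$\mathsf M_{a,b}(W)-\lambda_j\mathsf L_{b,j,k}(W)=\delta_j+s(t-\lambda_jt^{-3})\ge\delta_j+\kappa t^{-3}s.$$
The sets $V$ are disjoint as $k$ varies, and the sets $W$ are disjoint as $a$ varies. Averaging guarantee $j$ over $a,b,k$ and using (4) gives
$$z_j\ge\kappa t^{-3}s-(1+t^4)\rho/n^4.\tag{6}$$

For the pair $(\mathsf H_{a,i},\mathsf M_{a,b})$, let $V$ be the overlap in $X_2$ and put $W=V\cup\{(a,b,j):j\in[n]\}$. Then
$$\mathsf H_{a,i}(W)-t^2\mathsf M_{a,b}(W)=\delta_0-2t^3s.$$
The sets $V$ are disjoint as $i$ varies, and the sets $W$ are disjoint as $b$ varies. Averaging guarantee $0$ gives
$$t^2\sum_jz_j\le2t^3s+(1+t^2)\rho/n^3.\tag{7}$$

Combining (6) and (7) yields $(n\kappa/t-2t^3)s\le O(\rho/n^3)$. Hence $\rho=\Omega(n^4s)=\Omega(n^{-6})$, which proves Theorem 4.1.

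**Step 4: Other divergences.** The sampler in Step 2 changes a density by the factor $t$ on a set of measure $O(s)$, and by a factor $1+O(s)$ on $X_0$. Its loss is therefore $O(n^{-10})$ in each of the three divergences.

By Step 3, every $g$-FLDP sampler has an input $F$ and a set $W$ with $F(W)=O(n^{-3})$ and $u:=|\tilde F(W)-F(W)|=\Omega(n^{-6})$. By data processing, its squared Hellinger loss is at least a constant times
$$\Big(\sqrt{\tilde F(W)}-\sqrt{F(W)}\Big)^2\ge\frac{u^2}{4F(W)+2u}=\Omega(n^{-9}).$$
KL divergence and $\chi^2$-divergence both dominate squared Hellinger distance. ∎

### C.4 Proofs of Proposition 5.2 and Theorem 4.2

**Step 1: Direct correction.** Put $\Gamma=\gamma^2$ and $D=\Gamma d$. Since $p_\theta\le\Gamma p_{\theta'}$, the profile $\Delta_p$ vanishes on $[\Gamma,\infty)$. For $\lambda\le\Gamma$, comparison with $q^\lambda$ gives
$$\Delta_p(\lambda)\le\delta(\lambda)+(1+\lambda)d\le\delta(\lambda)+2D.\tag{8}$$
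If $\delta(\Gamma)>0$, apply Proposition B.5 with $r=p$, $\psi(y)=2D\,\mathbf 1\{y\ge\delta(\Gamma)\}$ and $\tau=\min\{1,D^2\}$. The error is $O(D/\sqrt{\delta(\Gamma)})$. This proves Proposition 5.2.

For Theorem 4.2, we may assume $D\le1$. Put
$$L=\log(e/d),\qquad m=D^{-1/10}L^{-2/5},\qquad\eta=D^{3/5}L^{2/5}.$$
Then $\eta=\sqrt D/m$ and $\eta^{3/2}=mLD$. Our goal is error $O(\eta)$.

If $m<1$, Proposition B.5 with $r=p$, $\psi\equiv2D$ and $\tau=D$ gives error $O(\sqrt D)=O(\eta)$. If $m\ge1$ and $\delta(\Gamma)>\eta$, the preceding bound gives $O(D/\sqrt\eta)=O(\eta)$. We may therefore assume that $m\ge1$, so $\eta\le1$, and that
$$\lambda_0:=\min\{\lambda:\delta(\lambda)\le\eta\}\le\Gamma.$$

**Step 2: Choosing the guarantees.** Both $\delta$ and $-\delta'$, taken as a right derivative, are nonincreasing with values in $[0,1]$. Cut $[\lambda_0,\Gamma]$ wherever either function crosses a level $(1+1/m)^{-i}$, for $i=0,1,\dots$, stopping at the first level that is at most $d^3$. This gives nodes $\lambda_0<\dots<\lambda_K=\Gamma$ with $K+1\lesssim mL$.

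Let $\tilde\delta$ be the piecewise linear interpolant of $\delta$ at these nodes. We claim that
$$\tilde\delta\le\delta+\delta/m^2+d^2\quad\text{on }[\lambda_0,\Gamma].\tag{9}$$
Consider a cell $(a,b)$. If $\delta\le d^3$ or $|\delta'|\le d^3$ there, the interpolation error is at most $\Gamma d^3\le d^2$. Otherwise, both functions vary by a factor of at most $1+1/m$. The error is then at most
$$\frac{(b-a)\inf|\delta'|}{m}\le\frac{\delta(a)-\delta(b)}m\le\frac{\delta(b)}{m^2}.$$

**Step 3: Merging the samplers.** Fix one input $p_*$ and let $\hat p_\theta=\mathrm{clip}(p_\theta;p_*/\lambda_0,\lambda_0p_*)$. By (8), $\|\hat p-p\|\le2\Delta_p(\lambda_0)\le2\eta+4D$. With $q^j=q^{\lambda_j}$, define
$$r_\theta=\begin{cases}\max\{p_*,\min\{\hat p_\theta,q^0_\theta,\dots,q^K_\theta\}\}&\text{where }p_\theta\ge p_*,\\[2pt] \min\{p_*,\max\{\hat p_\theta,q^0_\theta,\dots,q^K_\theta\}\}&\text{elsewhere.}\end{cases}$$
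At each coordinate, $r_\theta$ lies between $p_*$ and $\hat p_\theta$, and $\hat p_\theta$ lies between $p_*$ and $p_\theta$. Also $|r_\theta-\hat p_\theta|\le\sum_j|q^j_\theta-p_\theta|$. Hence
$$\|r-\hat p\|\le2(K+1)d,\qquad\|r-p\|\lesssim\eta+mLD\lesssim\eta .$$
We bound the profile of $r$ in three ranges.

For $\lambda\ge\Gamma$ it vanishes, because $\min_{\theta'}p_{\theta'}\le r_\theta\le\max_{\theta'}p_{\theta'}$.

For $\lambda_0\le\lambda\le\Gamma$, consider a coordinate where $r_\theta>\lambda r_{\theta'}$. Both values lie in $[p_*/\lambda_0,\lambda_0p_*]$, so $r_\theta>p_*>r_{\theta'}$. By the definition of $r$, we then have $r_\theta\le\min\{p_\theta,q^j_\theta\}$ and $r_{\theta'}\ge\max\{p_{\theta'},q^j_{\theta'}\}$ for all $j$. It follows that $\Delta_r(\lambda)\le\Delta_p(\lambda)$ and $\Delta_r(\lambda_j)\le\delta(\lambda_j)$. By convexity, $\Delta_r\le\tilde\delta$ on this range.

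For $\lambda<\lambda_0$, we have $\delta(\lambda)>\eta$. Lemma B.4(i), (2) and (8) give $\Delta_r(\lambda)\le\delta(\lambda)+(4K+6)D$.

**Step 4: Correction.** By (8), (9) and Step 3, Proposition B.5 applies with $\tau=d^2$ and
$$\psi(y)=\min\{2D,\ y/m^2+d^2\}+(4K+6)D\,\mathbf 1\{y>\eta\}.$$
Splitting the first term at $y=m^2D$, the integral is at most a constant times
$$\frac{\sqrt D}{m}+\frac{mLD}{\sqrt\eta}=2\eta .$$
The remaining terms are also $O(\eta)$. ∎

### C.5 Proof of Theorem 5.1

**Step 1: Construction.** Here $\delta(\lambda)=\mathbb E(Y-\lambda)_+$ with $\log Y\sim\mathcal N(-\nu^2/2,\nu^2)$. Thus $-\delta'$ is the tail function of $Y$, and $\delta''$ is its density. Gaussian tail estimates show that, as $\lambda\to\infty$, each of $\delta$, $|\delta'|$ and $\delta''$ equals
$$\exp\big(-(1+o(1))\log^2\lambda/(2\nu^2)\big),$$
and that $\delta/|\delta'|=o(\lambda)$.

Let $u\to\infty$ and put $\xi=\delta(u^2)$. The three functions are $\xi^{1+o(1)}$ uniformly on $[u^2/2,u^2]$. Also $\delta(u)=\xi^{1/4+o(1)}$ and $u=\xi^{-o(1)}$. Define
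$$\beta=u|\delta'(u^2/2)|,\qquad n=\Big\lfloor\frac1{2\sqrt\beta}\Big\rfloor=\xi^{-1/2+o(1)},\qquad s=\frac{\min_{[u^2/2,\,u^2/2+2]}\delta''}{2un^2}=\xi^{2+o(1)}.$$

For $j\in[n]$, let $\lambda_j=u^2/2+j/n$, and let $\ell_j$ be the tangent line to $\delta$ at $\lambda_j$. Its zero is $(1+o(1))u^2/2$. We can therefore write $\ell_j(\lambda)=\beta_j(u-\lambda v_j)$ with $v_j\in[1/u,1]$ and $\beta_j\le\beta$. By convexity and the choice of $s$,
$$\ell_j(\lambda)+us\le\delta(\lambda)\qquad\text{whenever }|\lambda-\lambda_j|\ge1/n.\tag{10}$$

Inside a probability space, take $X_1=[n]^2$ with measure $s$ per point. Take a disjoint part $X_2=[n]^2\times[0,\beta]$ with counting measure times Lebesgue measure. Their total measure is at most $1/2$. The inputs have density $1$ on these parts, with the following exceptions for $a,j,k\in[n]$.

- $\mathsf M_a$ has density $u$ on $(a,\cdot)\subset X_1$ and on $(a,\cdot,\cdot)\subset X_2$.
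- $\mathsf L_{j,k}$ has density $1/u$ on $(\cdot,j)\subset X_1$ and density $v_j$ on $\{(\cdot,k,z):z\le\beta_j\}\subset X_2$.

Each input is normalized by a constant density $1+o(1)$ on the rest of the space.

**Step 2: Meeting one guarantee.** For $\lambda\ge u^2$, the identity sampler has zero profile. For $\lambda\le u$, it also suffices, because any two inputs are within total variation $\xi^{1/2+o(1)}\le\delta(u)$.

For $u<\lambda<u^2$, only the pairs $(\mathsf M_a,\mathsf L_{j,k})$ have nonzero $E_\lambda$. The part $X_2$ contributes $\ell_j(\lambda)_+\le\delta(\lambda)$, and the point $(a,j)$ contributes at most $us\le\delta(u^2)$. By (10), the guarantee can fail for at most two values of $j$. For these values, lower the density of each $\mathsf M_a$ at $(a,j)$ to $1$, and spread the removed mass uniformly outside $X_1\cup X_2$. This gives $\mathcal S_{G_\nu}\le2us=\xi^{2+o(1)}$.

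**Step 3: Lower bound.** Let a $G_\nu$-FLDP sampler have error $\rho$. Let $z_j$ be the average over $a$ of $(\mathsf M_a-\tilde{\mathsf M}_a)(\{(a,j)\})$, so that $\sum_jz_j\le\rho$.

Let $W$ be the union of the point $(a,j)\in X_1$ and the segment $\{(a,k)\}\times[0,\beta_j]\subset X_2$. Then
$$\mathsf M_a(W)-\lambda_j\mathsf L_{j,k}(W)=\delta(\lambda_j)+s(u-\lambda_j/u)\ge\delta(\lambda_j)+us/3 .$$
The segments are disjoint as $k$ varies, and the sets $W$ are disjoint as $a$ varies. Averaging the guarantee at $\lambda_j$ and using (4) gives $z_j\ge us/3-(1+u^2)\rho/n$. Summing over $j$ yields
$$\mathcal R_{G_\nu}\ge\frac{nus}{3(2+u^2)}=\xi^{3/2+o(1)}.$$
Theorem 3.2 now implies $\mathcal S_{G_\nu}>0$. Together with Step 2, this gives $\mathcal R_{G_\nu}\ge\mathcal S_{G_\nu}^\alpha$ for every $\alpha>3/4$ and all sufficiently large $u$. ∎
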